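# Optimal Sinkhorn Distributionally Robust State Estimation Is Recursive but PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven distributionally robust state estimation (DRSE) is intended for non-Gaussian disturbances. The available Sinkhorn design, however, searches over linear observers only and returns a batch gain whose memory grows with the horizon. We solve the Sinkhorn DRSE problem, including its Wasserstein limit, both over linear observers and over all causal estimators. For a plant of order $n_x$ and $N$ sample trajectories, both solutions are recursive filters with at most $n_x+N$ states, whatever the horizon. The linear one is a minimum-entropy $\mathcal H_\infty$ filter determined by a scalar and one $N\times N$ matrix. The unrestricted one can be better by an arbitrarily large factor. Our main result is that computing the unrestricted optimum is PSPACE-hard, even for a fixed scalar, stable, time-invariant plant and any fixed amount of entropic regularization. Moreover, unless the polynomial hierarchy collapses, near-optimal estimators do not always admit polynomial-size implementations, however much effort is spent offline.

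## I. Introduction

A distributionally robust estimator minimizes the worst-case mean squared error (MSE) over a ball of disturbance distributions. When the ball has a Gaussian center, the problem is well understood. Affine estimators are optimal for Wasserstein balls [2]–[4], and linear policies are optimal for the related control problems with Wasserstein and Sinkhorn balls [5], [6]. A Gaussian center also yields a semidefinite program (SDP) under adapted Wasserstein ambiguity [7].

Non-Gaussian disturbances call for an empirical center. Feng, Li, Ding, Ye and Shang [1] use a Sinkhorn ball around $N$ recorded trajectories. Building on [8], [9], they compute the best linear observer by system level synthesis (SLS). Two questions remain. First, their observer stores all past output errors, and each iteration of their algorithm solves an SDP whose estimated cost grows as $T^7$ in the horizon $T$. They leave a recursive design to future work. Its existence is not evident, since the infinite-horizon Wasserstein filter for a Gaussian center has no finite-order realization [4]. Second, their linear design depends on the data only through second moments, so it cannot exploit the multi-modality that motivates it. One would like to know the best causal estimator, and whether it can be computed.

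Earlier hardness results do not answer this. Conditional means are #P-hard to compute for uniform distributions on polytopes [5], but the nominal law here is a mixture of $N$ Gaussians, whose Bayes estimator is a bank of Kalman filters. Partially observed control is PSPACE-hard [11], but an estimator influences neither the state nor the measurements, and its design problem is convex.

This paper answers both questions.

- We show that the optimal SLS observer of [1] is exactly a recursive filter of order at most $n_x+N$. It is obtained from a convex program whose number of variables is independent of $T$.
- We solve the problem over all causal estimators by a recursive filter with $n_x+N-1$ states. In the Wasserstein case, the optimal value is expressed through martingales of beliefs about the sample index.
- We prove that the unrestricted problem is PSPACE-hard, and that polynomial-size near-optimal estimators would collapse the polynomial hierarchy. To our knowledge, these are the first results of this kind for distributionally robust estimation.

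Section II states the problem, Section III gives the results, Section IV compares the two designs on an example, and Section V concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. $1_{\mathcal I}$ is the indicator vector of an index set $\mathcal I$, and $\mathbf 1$ is the all-ones vector. For a probability vector $p\in\mathbb R^N$, we write $p(\mathcal I)=p^\top1_{\mathcal I}$ and ${\rm Var}_p(v)=\min_r\sum_ip_i\|r-v_i\|^2$. For $f$ on $\mathbb R^k$ and $\tau>0$, define

$$\mathbb M^\nu_\tau[f(\nu)]=\tau\log\int e^{f(\nu)/\tau}\frac{{\rm d}\nu}{(\pi\tau)^{k/2}},\qquad \mathbb M^\nu_0[f(\nu)]=\sup_\nu f(\nu).$$

These operators are monotone, can be applied one block of coordinates at a time, and satisfy $\mathbb M^\nu_\tau[-\|\nu-a\|^2]=0$.

## II. Preliminaries

Consider the plant

$$x_{t+1}=A_tx_t+B_tw_t,\qquad y_t=C_tx_t+D_tw_t,\qquad 0\le t<T,\tag{1}$$

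with $x_t\in\mathbb R^{n_x}$, $y_t\in\mathbb R^{n_y}$ and uncertainty $\xi=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^{n_\xi}$. An *estimator* $\psi$ is a strictly causal Borel map, meaning that $\hat x_0=0$ and $\hat x_t=\psi_t(y_0,\dots,y_{t-1})$. Its loss is

$$\ell_\psi(\xi)=\sum_{t=0}^T\|x_t-\hat x_t\|^2.\tag{2}$$

The linear estimators are exactly the SLS observers of [1] started at zero, because the map from $(y_t)$ to $(y_t-C_t\hat x_t)$ is causally invertible.

**Definition 1 (Sinkhorn distance, [9]).** Let $\hat{\mathbb P}_N$ be the empirical distribution of samples $\hat\xi_1,\dots,\hat\xi_N$, let $\beta=\mathcal N(0,\Sigma)$, and let $\epsilon\ge0$. Then

$$\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P)=\inf_\Pi\Big\{\mathbb E_\Pi\|\xi-\xi'\|^2+\epsilon\,{\rm KL}(\Pi\,|\,\hat{\mathbb P}_N\otimes\beta)\Big\},\tag{3}$$

where $\Pi$ ranges over couplings of $\hat{\mathbb P}_N$ and $\mathbb P$. For $\epsilon=0$ this is the squared 2-Wasserstein distance.

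For a radius $\theta$, the worst-case MSE and the two design problems are

$$J(\psi)=\sup_{\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P)\le\theta}\mathbb E_{\mathbb P}[\ell_\psi],\qquad J^\star_{\rm lin}=\inf_{\psi\ \rm linear}J(\psi),\qquad J^\star=\inf_\psi J(\psi).\tag{4}$$

Put $\Omega=I+\frac\epsilon2\Sigma^{-1}$ and $m_i=\Omega^{-1}\hat\xi_i$. The smallest feasible radius [1, Theorem 2] is

$$\theta_0=\frac\epsilon2\log\det\Big(I+\frac2\epsilon\Sigma\Big)+\frac1N\sum_i\hat\xi_i^\top(I-\Omega^{-1})\hat\xi_i,$$

with $\theta_0=0$ for $\epsilon=0$.

**Assumption 1.** We have $D_tD_t^\top\succ0$ and $\rho\triangleq\theta-\theta_0>0$. The matrix $\Sigma\succ0$ is block diagonal along $(x_0,w_0,\dots,w_{T-1})$.

The last condition concerns only the reference measure. The samples are arbitrary and may be correlated in time.

For $W\succ0$, define the risk

$$\mathcal R_\tau(\psi;m,W)=\begin{cases}\tau\log\mathbb E_{\xi\sim\mathcal N(m,\tau W/2)}\big[e^{\ell_\psi(\xi)/\tau}\big],&\tau>0,\\ \sup_\xi\big\{\ell_\psi(\xi)-(\xi-m)^\top W^{-1}(\xi-m)\big\},&\tau=0.\end{cases}\tag{5}$$

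We use the duality of [9], [10] in the following form.

**Lemma 1.** Every estimator satisfies $J(\psi)=\inf_{\lambda>0}\mathcal L(\psi,\lambda)$, where

$$\mathcal L(\psi,\lambda)=\lambda\rho+\frac1N\sum_i\mathcal R_{\lambda\epsilon}\big(\psi;m_i,(\lambda\Omega)^{-1}\big).\tag{6}$$

The function $\mathcal L$ is jointly convex and is lower semicontinuous in $\lambda$. Moreover, $\mathcal L-\lambda\rho$ is nonincreasing in $\lambda$.

## III. Main Results

### A. Normal Form of the DRSE Problem

We first remove the plant dynamics from (6). The reduction will also be applied to an auxiliary plant, so we state it for a general target $z_t=F_tx_t$ with loss $\sum_t\|z_t-\hat z_t\|^2$. Problem (4) has $F_t=I$.

Given $W={\rm diag}\{W_{-1},W_0,\dots,W_{T-1}\}\succ0$, set $P_0=W_{-1}$ and

$$\begin{aligned}S_t&=I-F_tP_tF_t^\top,\qquad\bar P_t=P_t+P_tF_t^\top S_t^{-1}F_tP_t,\\ R_t&=C_t\bar P_tC_t^\top+D_tW_tD_t^\top,\qquad K_t=(A_t\bar P_tC_t^\top+B_tW_tD_t^\top)R_t^{-1},\\ P_{t+1}&=A_t\bar P_tA_t^\top+B_tW_tB_t^\top-K_tR_tK_t^\top.\end{aligned}\tag{7}$$

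Call $W$ *admissible* if $S_t\succ0$ for $0\le t\le T$. In that case, define a linear map $(y,\hat z)\mapsto(\nu,r)$ by $\mu_0=0$ and

$$\begin{aligned}\hat z_t&=F_t\mu_t+S_t^{1/2}r_t,&\bar\mu_t&=\mu_t-P_tF_t^\top S_t^{-1/2}r_t,\\ \nu_t&=R_t^{-1/2}(y_t-C_t\bar\mu_t),\qquad&\mu_{t+1}&=A_t\bar\mu_t+K_tR_t^{1/2}\nu_t.\end{aligned}\tag{8}$$

Let $(a(m),b(m))$ be the image under this map of the trajectories $(y,z)$ generated by $\xi=m$.

**Lemma 2.** If $W$ is admissible, closing (8) with $r=\varphi(\nu)$ gives a bijection between strictly causal Borel maps $\varphi$ and estimators $\psi$. Under it, $\varphi$ is linear if and only if $\psi$ is, and for all $\tau\ge0$,

$$\mathcal R_\tau(\psi;m,W)=-\frac\tau2\sum_{t=0}^T\log\det S_t+\mathbb M_\tau^\nu\big[\|\varphi(\nu)-b(m)\|^2-\|\nu-a(m)\|^2\big].\tag{9}$$

If $W$ is not admissible, then $\mathcal R_\tau(\psi;m,W)=\infty$ for all $\psi$, $m$ and $\tau>0$.

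Lemma 2 rests on the classical completion of squares from risk-sensitive and $\mathcal H_\infty$ theory [12]–[14]. The choice $\varphi=0$ is the *central*, or minimum-entropy, filter. What matters here is that one change of variables serves all $N$ samples.

Take $F_t=I$ and $W=(\lambda\Omega)^{-1}$, and let $\Lambda$ be the set of $\lambda$ for which $W$ is admissible. For $\lambda\in\Lambda$, put $a_i=a(m_i)$, $b_i=b(m_i)$ and

$$\chi(\lambda)=-\frac{\lambda\epsilon}2\sum_t\log\det S_t,\qquad\mathcal J_\tau(\varphi)=\frac1N\sum_i\mathbb M^\nu_\tau\big[\|\varphi(\nu)-b_i\|^2-\|\nu-a_i\|^2\big].\tag{10}$$

Both quantities are nonnegative. We suppress the dependence of $a_i$, $b_i$ and $\mathcal J_\tau$ on $\lambda$.

**Lemma 3.** We have $\Lambda=(\lambda_c,\infty)$ for some $\lambda_c>0$, and

$$J^\star=\inf_{\lambda\in\Lambda}\Big\{\lambda\rho+\chi(\lambda)+\inf_\varphi\mathcal J_{\lambda\epsilon}(\varphi)\Big\}.\tag{11}$$

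The same formula gives $J^\star_{\rm lin}$ when $\varphi$ is restricted to be linear. In both cases the expression in braces is convex in $\lambda$, and its infimum is attained if $\epsilon>0$.

It remains to minimize $\mathcal J_\tau$. Let $G=[a_1\cdots a_N]$ and $H=[b_1\cdots b_N]$. Their block rows at time $t$ are $G_t\in\mathbb R^{n_y\times N}$ and $H_t\in\mathbb R^{n_x\times N}$.

### B. Recursive Solution of the Linear Design

For a symmetric $N\times N$ matrix $Q$, define

$$Q_0=Q,\qquad Q_{t+1}=Q_t-H_t^\top H_t+G_t^\top G_t.\tag{12}$$

Call $Q$ *feasible* if $Q_t\succ H_t^\top H_t$ for $0\le t\le T$.

**Theorem 1.** Fix $\lambda\in\Lambda$ and $\tau\ge0$. The infimum of $\mathcal J_\tau$ over linear maps equals the value of the convex program

$$\inf_{Q\ \rm feasible}\ \frac{{\rm Tr}\,Q}N-\frac\tau2\log\det\Big(\frac{2e}{N\tau}Q\Big)-\frac\tau2\sum_{t=0}^T\log\det\big(I-H_tQ_t^{-1}H_t^\top\big),\tag{13}$$

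where only the first term is kept if $\tau=0$. Each feasible $Q$ defines a linear map $r=L_Q\nu$ by

$$r_t=H_t\hat c_t,\qquad\hat c_{t+1}=\hat c_t+Q_{t+1}^{-1}G_t^\top(\nu_t-G_t\hat c_t),\qquad\hat c_0=0\in\mathbb R^N,\tag{14}$$

and $\mathcal J_\tau(L_Q)$ is at most the objective of (13) at $Q$. If $\epsilon>0$, every optimal linear estimator for (4) is realized by (8) and (14) for some $(\lambda,Q)$. In particular, it has order at most $n_x+N$.

**Remark 1.** The recursion (14) estimates online which combination of the recorded trajectories is occurring. For fixed plant dimensions, forming $G$ and $H$ and evaluating (13) take $O(N^3+TN^2)$ operations, because $Q_t^{-1}$ is propagated by low-rank updates. With the gains precomputed, the filter needs $O(N)$ operations per step.

The theorem also gives information on long horizons.

**Corollary 1.** Let $\tau>0$, and suppose $\|b_i\|^2\le\sigma^2T$ for all $i$. The linear minimizer $L^\star$ of $\mathcal J_\tau$ satisfies

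$$\frac{\|L^\star\|_F^2}{T}\le\sigma\sqrt{\frac{8N}{\tau T}}.$$

Thus, if $N=o(T)$ and $\sigma^2/\tau$ stays bounded, the data-driven correction to the central filter has vanishing average power under a white input $\nu$.

### C. Recursive Solution of the Unrestricted Design

The optimal nonlinear estimator keeps one score for each sample. For $1\le t\le T$, let $d_t(\nu,r)\in\mathbb R^N$ have entries $\|r-b_{i,t}\|^2-\|\nu-a_{i,t-1}\|^2$. For $s\in\mathbb R^N$, define

$$V_T(s)=\tau\log\Big(\frac1N\sum_ie^{s_i/\tau}\Big),\qquad V_{t-1}(s)=\mathbb M^\nu_\tau\Big[\min_rV_t\big(s+d_t(\nu,r)\big)\Big],\tag{15}$$

with $V_T(s)=\max_is_i$ if $\tau=0$. Put $\Gamma_\tau=\min_{\mathbf 1^\top s=0}V_0(s)$.

**Theorem 2.** Fix $\lambda\in\Lambda$ and $\tau\ge0$.

(i) We have $\min_\varphi\mathcal J_\tau(\varphi)=\|H_0\|_F^2/N+\Gamma_\tau$. The minimum is attained by starting from a minimizer $s^0$ in the definition of $\Gamma_\tau$ and running

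$$r_t\in\arg\min_rV_t\big(s^{t-1}+d_t(\nu_{t-1},r)\big),\qquad s^t=s^{t-1}+d_t(\nu_{t-1},r_t).\tag{16}$$

Only $s^t$ modulo $\mathbf 1$ matters, so (8) and (16) form a filter with $n_x+N-1$ states.

(ii) Let $g_t(p)={\rm Var}_p(b_{\cdot,t})-{\rm Var}_p(a_{\cdot,t-1})$. Then

$$\Gamma_0=\max\ \mathbb E\sum_{t=1}^Tg_t(p_t),\tag{17}$$

where the maximum is over finitely valued martingales of probability vectors with $p_0=\mathbf 1/N$.

(iii) With $\bar a=\max_{i,j}\|a_i-a_j\|_\infty$,

$$\Gamma_0\le\Gamma_\tau\le\Gamma_0+Tn_y\bar a\sqrt\tau.\tag{18}$$

**Remark 2.** The score vector is an information state in the sense of [15], and similar scores appear in minimax adaptive estimation [16]. In (17), nature draws a sample index and chooses how to disclose it over time. The proof uses the concavification and dual-game methods for games with incomplete information [17]–[19].

### D. Computational Hardness

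Theorems 1 and 2 give filters with almost the same memory, but the second is far harder to compute. Consider the scalar, stable and observable plant

$$x_{t+1}=w_t^{(1)},\qquad y_t=x_t+w_t^{(2)},\qquad\Sigma=I.\tag{19}$$

**Theorem 3.** Fix any rational $\epsilon\ge0$. For the plant (19), it is PSPACE-hard to compute $J^\star$ within absolute error $1$ from the samples and the radius. This holds even when the sample entries, $\theta$ and $J^\star$ are bounded by a polynomial in $N$ and $T$. In particular, there is no fully polynomial approximation scheme unless ${\rm P}={\rm PSPACE}$.

The idea is that the two variances in (17) can force nature to keep one fact secret until a given time and to commit to another by a given time. Such constraints suffice to simulate an interactive proof.

A hard design problem could still have a solution that is cheap to run. The next result rules this out. Call an estimator *digital of size $q$* if it clips each measurement to $[-2^q,2^q]$, rounds it down to a multiple of $2^{-q}$, and computes each $\hat x_t$ as a fixed-point number with $O(q)$ bits by a Boolean circuit with at most $q$ gates.

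**Corollary 2.** Fix a rational $\epsilon\ge0$. Suppose every instance for the plant (19) has a digital estimator $\psi$, of size polynomial in the input length, with $J(\psi)\le J^\star+1$. Then ${\rm PSPACE}=\Sigma_3^{\rm p}$, and the polynomial hierarchy collapses.

## IV. Analytical Case Study

We show that restricting to linear observers can lose an arbitrarily large factor. Take (19) with $T=1$ and $N=4$. Let the $m_i$ generate $x_0=0$ and

$$(y_0,x_1)\in\{(M,M),\ (-M,M),\ (2M,-M),\ (-2M,-M)\}.$$

The law $\frac14\sum_i\mathcal N(m_i,\epsilon\Omega^{-1}/2)$ lies in the ambiguity set. Under it, $\mathbb E[x_1y_0]=0$ and $\mathbb E[x_1^2]\ge M^2$. Hence $J^\star_{\rm lin}\ge M^2$.

The estimator $\hat x_1=3M-2|y_0|$ is exact at each $m_i$, and it satisfies $\ell_\psi(\xi)\le10\|\xi-m_i\|^2$ for every $i$. Choose $\lambda$ in (6) so that $\lambda\Omega=20I$. Then $\lambda\le20$ and $\tau=\lambda\epsilon\le40$, and each risk is at most $\frac32\tau\log2\le42$. Therefore

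$$\frac{J^\star_{\rm lin}}{J^\star}\ge\frac{M^2}{20\rho+42}$$

for every $\epsilon\ge0$. The right side is unbounded in $M$.

## V. Conclusion

Sinkhorn and Wasserstein DRSE have recursive solutions whose memory depends on the number of samples and not on the horizon. The best linear observer is a minimum-entropy filter tuned by one $N\times N$ matrix. The best causal estimator can be far more accurate, but its performance is PSPACE-hard to compute. Theorem 3 concerns inverse-polynomial relative accuracy and leaves open whether a constant-factor approximation can be found in polynomial time.

## Appendix

### A. Proof of Lemma 1

A coupling with first marginal $\hat{\mathbb P}_N$ is described by conditional laws $\mathbb P_1,\dots,\mathbb P_N$. Repeated samples cause no difficulty, since averaging their laws does not increase the cost. Completing the square shows that the cost in (3) is $\theta_0+\frac1N\sum_i\mathcal D_i(\mathbb P_i)$, where

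$$\mathcal D_i(\mathbb P)=\begin{cases}\epsilon\,{\rm KL}\big(\mathbb P\,|\,\mathcal N(m_i,\epsilon\Omega^{-1}/2)\big),&\epsilon>0,\\ \mathbb E_{\mathbb P}\|\xi-m_i\|^2,&\epsilon=0.\end{cases}$$

Let $v(\rho')$ be the supremum of $\frac1N\sum_i\mathbb E_{\mathbb P_i}[\ell_\psi]$ subject to $\frac1N\sum_i\mathcal D_i(\mathbb P_i)\le\rho'$. This function is nonnegative, nondecreasing and concave. On $(0,\infty)$ it is therefore either identically infinite or finite and continuous. Since $v(\rho)\le J(\psi)\le v(\rho')$ for all $\rho'>\rho$, we get $J(\psi)=v(\rho)$. Moreover,

$$v(\rho)=\inf_{\lambda>0}\Big\{\lambda\rho+\frac1N\sum_i\sup_{\mathcal D_i(\mathbb P)<\infty}\big(\mathbb E_{\mathbb P}[\ell_\psi]-\lambda\mathcal D_i(\mathbb P)\big)\Big\}.$$

Here "$\le$" is weak duality, and a supporting line of $v$ at $\rho$ gives equality in the finite case. The inner supremum is the risk in (6), by the Gibbs variational principle if $\epsilon>0$ and by taking Dirac measures if $\epsilon=0$. The remaining claims follow from this representation as a supremum. ∎

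### B. Proof of Lemma 2

Once the loop is closed by either $\psi$ or $\varphi$, the vector $\bar\mu_t$ depends only on measurements before time $t$. Hence $y\mapsto\nu$ is a causal Borel bijection with a causal Borel inverse. The relation $\hat z_t=F_t\mu_t+S_t^{1/2}r_t$ then gives the stated bijection, which preserves linearity in both directions.

Let $\tau>0$ and $\xi\sim\mathcal N(0,\tau W/2)$, and freeze a deterministic sequence $\hat z$. For $t=0,1,\dots$, multiply the current measure by $e^{\|z_t-\hat z_t\|^2/\tau}$ and then, if $t<T$, condition on $y_t$. Suppose the normalized law of $x_t$ before step $t$ is $\mathcal N(\mu_t,\tau P_t/2)$. This holds for $t=0$. The variables $w_t,w_{t+1},\dots$ are still independent of $x_t$ and have their original laws.

If $S_t\not\succ0$, the multiplication gives infinite mass. This happens for every past $y$ and every $\hat z$, and later losses are nonnegative, so the last claim of the lemma follows.

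If $S_t\succ0$, a Gaussian integral shows that the mass is multiplied by $(\det S_t)^{-1/2}e^{\|r_t\|^2/\tau}$ and that the law of $x_t$ becomes $\mathcal N(\bar\mu_t,\tau\bar P_t/2)$. Then $y_t\sim\mathcal N(C_t\bar\mu_t,\tau R_t/2)$, and conditioning on it gives $x_{t+1}\sim\mathcal N(\mu_{t+1},\tau P_{t+1}/2)$. This completes the induction.

A nonzero mean $m$ shifts $(y,z)$ by the trajectories that it generates. Since (8) is linear, the density $f_y$ of $y$ satisfies

$$f_y(y)\,\mathbb E\big[e^{\|z-\hat z\|^2/\tau}\,\big|\,y\big]=\frac{\exp\{(\|r-b(m)\|^2-\|\nu-a(m)\|^2)/\tau\}}{\prod_{t\le T}\sqrt{\det S_t}\ \prod_{t<T}\sqrt{\det(\pi\tau R_t)}}\tag{20}$$

for all $(y,\hat z)$. Substitute $\hat z=\psi(y)$ and integrate over $y$. For a fixed past, $y_t\mapsto\nu_t$ is affine with Jacobian $(\det R_t)^{-1/2}$. Tonelli's theorem gives (9) for $\tau>0$.

For $\tau=0$, put $k(\xi)=\|z(\xi)-\hat z\|^2-(\xi-m)^\top W^{-1}(\xi-m)$. The left side of (20) is a constant multiple of $\tau^{-n_\xi/2}\int e^{k/\tau}$, with the integral taken over the affine set $\{\xi:y(\xi)=y\}$. It is finite, so the quadratic $k$ is strictly concave on this set. Apply $\tau\log(\cdot)$ to (20) and let $\tau\downarrow0$. This shows that the maximum of $k$ on the set is $\|r-b(m)\|^2-\|\nu-a(m)\|^2$. Taking the supremum over $y$ with $\hat z=\psi(y)$ proves (9). ∎

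### C. Proof of Lemma 3

Suppose $\mathcal R_0(\psi;m,(\lambda\Omega)^{-1})<\infty$ for some $\psi$ and $m$. Then $\ell_\psi(\xi)\le{\rm const}+\lambda(\xi-m)^\top\Omega(\xi-m)$. For every $\lambda'>\lambda$, it follows that $\mathcal R_1(\psi;m,(\lambda'\Omega)^{-1})<\infty$, so $\lambda'\in\Lambda$ by Lemma 2.

This observation applies to $\psi=0$ for large $\lambda$, and to the central filter for any $\lambda\in\Lambda$. Since $\Lambda$ is open, it is a half-line $(\lambda_c,\infty)$. The condition $S_0\succ0$ gives $\lambda_c>0$.

For $\epsilon>0$, Lemma 2 gives $\mathcal L=\infty$ outside $\Lambda$. For $\epsilon=0$, a finite value $\mathcal L(\psi,\lambda)$ forces every $\lambda'>\lambda$ into $\Lambda$, and $\mathcal L(\psi,\lambda')\le\mathcal L(\psi,\lambda)+(\lambda'-\lambda)\rho$. In both cases we may restrict $\lambda$ to $\Lambda$. Exchanging the two infima and using (9) gives (11).

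Partial minimization preserves convexity, so the expression in braces is finite, convex and continuous on $\Lambda$. At $\lambda_c$, the first $S_t$ that fails to be positive definite is a limit of positive definite matrices and is therefore singular. Since all $S_t\preceq I$ on $\Lambda$, for $\epsilon>0$ the lower bound $\lambda\rho+\chi(\lambda)$ diverges at both ends of $\Lambda$. This proves attainment. ∎

### D. Proofs of Theorem 1 and Corollary 1

For a strictly causal matrix $L$ with $\|L\|_2<1$ and any $c\in\mathbb R^N$, completing the square gives

$$\mathbb M_\tau^\nu\big[\|L\nu-Hc\|^2-\|\nu-Gc\|^2\big]=\kappa(L)+c^\top X(L)c,\tag{21}$$

where

$$\kappa(L)=-\frac\tau2\log\det(I-L^\top L),\qquad X(L)=(LG-H)^\top(I-LL^\top)^{-1}(LG-H).$$

Thus $\mathcal J_\tau(L)=\kappa(L)+{\rm Tr}\,X(L)/N$.

Other matrices can be discarded. For $\tau>0$ they have infinite cost. For $\tau=0$, finite cost requires $\|L\|_2\le1$, and $\mathcal J_0(\alpha L)\le\alpha\mathcal J_0(L)+(1-\alpha)\mathcal J_0(0)$ for $0<\alpha<1$.

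*Step 1: An auxiliary plant.* Let $\tau>0$ and $Q\succ0$. Consider a plant with constant state $c\in\mathbb R^N$, measurement $\nu_t=G_tc+w_t'$ and target $H_tc$, and take $W={\rm diag}\{Q^{-1},I,\dots,I\}$. View $L$ as an estimator for this plant. Integrating (21) over $c$ shows that its risk at $m=0$ is

$$\mathcal A(L,Q)=\kappa(L)-\frac\tau2\log\det\big(I-Q^{-1}X(L)\big)\tag{22}$$

if $\|L\|_2<1$ and $X(L)\prec Q$, and is infinite otherwise.

For this plant, (7) gives $P_t=Q_t^{-1}$, $S_t=I-H_tQ_t^{-1}H_t^\top$ and $K_t=Q_{t+1}^{-1}G_t^\top$. Hence $W$ is admissible exactly when $Q$ is feasible, and the central filter is (14). At $m=0$, the last term of (9) is nonnegative, and among linear maps it vanishes only at $\varphi=0$. By Lemma 2, $\mathcal A(\cdot,Q)\equiv\infty$ for infeasible $Q$, while for feasible $Q$,

$$\min_L\mathcal A(L,Q)=\mathcal E(Q)\triangleq-\frac\tau2\sum_t\log\det(I-H_tQ_t^{-1}H_t^\top),\tag{23}$$

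with unique minimizer $L_Q$.

*Step 2: Optimizing the prior of the auxiliary state.* The minimum of ${\rm Tr}\,Q/N-\frac\tau2\log\det(Q-X)$ over $Q\succ X$ occurs at $Q=X+\frac{N\tau}2I$. Substituting this point yields

$$\mathcal J_\tau(L)=\min_{Q\succ0}\Big\{\frac{{\rm Tr}\,Q}N-\frac\tau2\log\det\Big(\frac{2e}{N\tau}Q\Big)+\mathcal A(L,Q)\Big\}.\tag{24}$$

Minimizing over $L$ first and using (23) proves (13) and the bound on $\mathcal J_\tau(L_Q)$. The program is convex because $Q_t$ is affine in $Q$ and $I-H_tQ_t^{-1}H_t^\top$ is matrix concave in $Q_t$.

A linear minimizer $L^\star$ exists, since $\kappa(L)\to\infty$ as $\|L\|_2\uparrow1$. With $Q^\star=X(L^\star)+\frac{N\tau}2I$, the pair $(L^\star,Q^\star)$ jointly minimizes the expression in (24). Uniqueness in (23) gives $L^\star=L_{Q^\star}$.

Now let $\epsilon>0$ and let $\psi$ be an optimal linear estimator. The function $\mathcal L(\psi,\cdot)$ is lower semicontinuous and at least $\lambda\rho+\chi(\lambda)$, so it has a minimizer $\lambda\in\Lambda$. The map corresponding to $\psi$ at this $\lambda$ minimizes $\mathcal J_{\lambda\epsilon}$ among linear maps. It therefore has the form (14).

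*Step 3: The case $\tau=0$.* Apply Step 1 with $\tau=1$. It shows that every $Q\succ X(L)$ is feasible, and that every feasible $Q$ satisfies $\|L_Q\|_2<1$ and $X(L_Q)\prec Q$. Hence $\inf_L{\rm Tr}\,X(L)=\inf_{Q\ \rm feasible}{\rm Tr}\,Q$. This proves Theorem 1.

*Step 4: The corollary.* Let $Q'$ be feasible and $Q=Q'+\alpha I$ with $\alpha>0$. Then

$$\kappa(L_Q)\le\mathcal E(Q)=\frac\tau2\sum_t\log\det\big(I+H_t(Q_t-H_t^\top H_t)^{-1}H_t^\top\big)\le\frac{\tau\|H\|_F^2}{2\alpha}.$$

Use $X(L_Q)\prec Q$ and optimize over $Q'$ and $\alpha$. By Step 3,

$$\mathcal J_\tau(L^\star)\le\inf_L\frac{{\rm Tr}\,X(L)}N+\sqrt{2\tau}\,\|H\|_F.$$

It follows that $\frac\tau2\|L^\star\|_F^2\le\kappa(L^\star)\le\sqrt{2\tau}\,\|H\|_F\le\sigma\sqrt{2\tau NT}$. ∎

### E. Proof of Theorem 2

*(i)* By backward induction, $V_t$ is finite and coordinatewise nondecreasing, $V_t\ge V_T$, and $V_t(s+\alpha\mathbf 1)=V_t(s)+\alpha$. For finiteness, choose $r=0$ in (15). For the lower bound, drop the terms $\|r-b_{i,t}\|^2$. These properties make $V_t$ 1-Lipschitz in the maximum norm and make $V_0$ coercive on $\mathbf 1^\top s=0$.

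Projecting $r$ onto the convex hull of $b_{1,t},\dots,b_{N,t}$ does not increase any entry of $d_t$. The minimum in (16) can thus be taken over a fixed compact set, so it is attained and has a Borel selector.

Let $f_i(\varphi)$ be the $i$th summand of $\mathcal J_\tau$ in (10), minus the constant $\|b_{i,0}\|^2$. We may assume that these numbers are finite. By Jensen's inequality, with equality when the entries of $s+f$ coincide,

$$\frac1N\sum_if_i(\varphi)=\min_{\mathbf 1^\top s=0}V_T\big(s+f(\varphi)\big).$$

Exchanging the sum and the integral, or the maximum and the supremum if $\tau=0$, gives

$$V_T\big(s+f(\varphi)\big)=\mathbb M^\nu_\tau\Big[V_T\Big(s+\sum_{t=1}^Td_t\big(\nu_{t-1},\varphi_t(\nu)\big)\Big)\Big].$$

Eliminate $\nu_{T-1},\dots,\nu_0$ in this order. By causality and (15), the right side is at least $V_0(s)$, with equality for the rule (16) started at $s$. Minimizing over $s$ proves (i).

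*(ii)* On the probability simplex, let $U_T=0$ and let $U_{t-1}$ be the concave envelope of $g_t+U_t$. By Carathéodory's theorem and compactness, each envelope is upper semicontinuous and is attained at every point by a finite mixture. Hence $U_0(\mathbf 1/N)$ is the right side of (17).

We claim that $V_t(s)=\max_p\{p^\top s+U_t(p)\}$ when $\tau=0$. This holds for $t=T$. If it holds for $t$, the minimax theorem applies, since the objective is convex and continuous in $r$ and concave and upper semicontinuous in $p$. It gives

$$\min_rV_t\big(s+d_t(\nu,r)\big)=\max_p\Big\{p^\top s+U_t(p)+{\rm Var}_p(b_{\cdot,t})-\sum_ip_i\|\nu-a_{i,t-1}\|^2\Big\}.$$

Taking the supremum over $\nu$ yields $V_{t-1}(s)=\max_p\{p^\top s+U_t(p)+g_t(p)\}$. Replacing $U_t+g_t$ by its concave envelope does not change this maximum, so the claim follows. Finally, biconjugation gives

$$\Gamma_0=\inf_s\{V_0(s)-\mathbf 1^\top s/N\}=U_0(\mathbf 1/N).$$

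*(iii)* Let $\tau>0$, let $\varphi$ be a bounded minimizer of $\mathcal J_\tau$ from (i), and let $Z\sim\mathcal N(0,\tau I/2)$. The map $\tilde\varphi(\nu)=\mathbb E\,\varphi(\nu+Z)$ is strictly causal. For any fixed $\nu$, the $i$th summand of $\mathcal J_\tau(\varphi)$ equals

$$\tau\log\mathbb E\exp\Big\{\frac{\|\varphi(\nu+Z)-b_i\|^2-\|\nu+Z-a_i\|^2+\|Z\|^2}\tau\Big\}.$$

By Jensen's inequality, this is at least $\|\tilde\varphi(\nu)-b_i\|^2-\|\nu-a_i\|^2$. Thus $\mathcal J_\tau(\varphi)\ge\mathcal J_0(\tilde\varphi)$, which proves the lower bound.

For the upper bound, let $\varphi$ minimize $\mathcal J_0$. Let $\nu^\circ$ be the projection of $\nu$ onto the smallest coordinate box containing all $a_i$. This projection acts coordinatewise, so $\nu\mapsto\varphi(\nu^\circ)$ is strictly causal. It also satisfies $\|\nu-a_i\|^2\ge\|\nu-\nu^\circ\|^2+\|\nu^\circ-a_i\|^2$. Therefore

$$\Gamma_\tau-\Gamma_0\le\mathbb M^\nu_\tau\big[-\|\nu-\nu^\circ\|^2\big]\le Tn_y\tau\log\Big(1+\frac{\bar a}{\sqrt{\pi\tau}}\Big)\le Tn_y\bar a\sqrt\tau.\qquad∎$$

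### F. Proof of Theorem 3

We reduce from stochastic satisfiability [20]. An instance is a CNF formula with $n_c$ clauses of three literals each, variables $u_1,\dots,u_n\in\{\pm1\}$, and a set $\mathcal C$ of *chance* variables. The variables are assigned in order. Chance variables are fair coins, and the others are chosen by a player who sees all earlier values. Let ${\rm val}$ be the largest achievable probability of satisfying the formula.

It is PSPACE-hard to distinguish ${\rm val}=1$ from ${\rm val}\le1/2$. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [21]. One encodes the verifier's final test as a 3-CNF formula and lets the player choose the auxiliary variables last; see also [22].

**Step 1: A martingale problem.** Use the following $N=1+2|\mathcal C|+4n_c$ sample indices.

- One unlabeled index $o$.
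- For each $j\in\mathcal C$, two indices $j^+$ and $j^-$, labeled by the literals $u_j=+1$ and $u_j=-1$.
- For each clause $k$, a set $\mathcal K_k$ of three indices labeled by its literals, and one unlabeled index $\sigma_k$.

Let $\mathcal I_j^\pm$ be the set of all indices labeled $u_j=\pm1$. Each stage $t$ has two vectors $\tilde a_t,\tilde b_t\in\mathbb Z^N$ and the reward $\tilde g_t(p)={\rm Var}_p(\tilde b_t)-{\rm Var}_p(\tilde a_t)$. There are two kinds of stage.

A *balance stage* for a vector $h$ has $\tilde b_t=h$ and $\tilde a_t=0$. Its reward is

$$\sum_ip_ih_i^2-(p^\top h)^2.$$

The *conflict stage* for variable $j$ has $\tilde b_t=1_{\mathcal I_j^+}+1_{\mathcal I_j^-}$ and $\tilde a_t=1_{\mathcal I_j^+}-1_{\mathcal I_j^-}$. Its reward is

$$-4\,p(\mathcal I_j^+)\,p(\mathcal I_j^-).$$

We arrange $T=2n+|\mathcal C|+n_c$ stages as follows.

1. For $1\le j\le n$, stage $2j-1$ balances $1_{j^+}-1_{j^-}$ if $j\in\mathcal C$, and balances $0$ otherwise. Stage $2j$ is the conflict stage for $j$.
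2. Next, for each $j\in\mathcal C$, one stage balances $h_j'=1_{j^+}+1_{j^-}-2\cdot1_o$.
3. Finally, for each clause $k$, one stage balances $h''_k=1_{\mathcal K_k}-1_o-2\cdot1_{\sigma_k}$.

Any martingale in (17) has $\mathbb Ep_t=\mathbf 1/N$. Its total reward is therefore $\bar\Gamma-\Delta$, where $\bar\Gamma=\frac1N\sum_{t\ \rm balance}\|\tilde b_t\|^2\le4T$ and

$$\Delta=\sum_{t\ \rm balance}\mathbb E\big[(p_t^\top\tilde b_t)^2\big]+4\sum_{j=1}^n\mathbb E\big[p_{2j}(\mathcal I_j^+)\,p_{2j}(\mathcal I_j^-)\big].\tag{25}$$

**Step 2: If ${\rm val}=1$, some martingale has $\Delta=0$.** Let $\Pr(u)$ be the law of the assignment under a strategy that always wins. We construct a joint law of a *scenario* and an index.

Each $u$ with $\Pr(u)>0$ is a *genuine* scenario. It places mass

- $\Pr(u)/N$ on $o$;
- $2\Pr(u)/N$ on $j^{u_j}$, for each $j\in\mathcal C$;
- $\Pr(u)/N$ on one index of $\mathcal K_k$ whose label is true under $u$, for each clause $k$.

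So far, $o$ and each $j^\pm$ have total mass $1/N$. Each $i\in\mathcal K_k$ has mass $\eta_i/N$, where $\eta_i\ge0$ and $\sum_{i\in\mathcal K_k}\eta_i=1$. For each such $i$, add a *filler* scenario that places mass $(1-\eta_i)/N$ on $i$ and half as much on $\sigma_k$. Every index now has total mass $1/N$.

At stage $1$, disclose whether the scenario is genuine and, if it is not, which filler it is. In a genuine scenario, disclose $u_j$ at stage $2j$. Let $p_t$ be the conditional law of the index given the disclosures up to stage $t$. This is a martingale starting at $\mathbf 1/N$.

Every term of (25) vanishes. The conflict terms vanish because a genuine scenario charges no false label and a filler charges only one labeled index. The term of stage $2j-1$ vanishes because a chance variable $u_j$ is fair given $u_1,\dots,u_{j-1}$, and fillers do not charge $j^\pm$. The remaining terms vanish because the mass vector of every scenario is orthogonal to all $h_j'$ and $h_k''$.

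**Step 3: If ${\rm val}\le1/2$, every martingale has $\Delta\ge\gamma\triangleq(5NT)^{-2}$.** Write $\Delta=\delta^2$. Set $u_j=+1$ if $p_{2j}(\mathcal I_j^+)\ge p_{2j}(\mathcal I_j^-)$, and $u_j=-1$ otherwise. From (25), the Cauchy–Schwarz inequality and the martingale property,

$$\begin{aligned}\mathbb E|p_s^\top\tilde b_t|&\le\delta&&\text{for each balance stage $t$ and all }s\le t,\\ \mathbb E\,p_s(\mathcal I_j^{-u_j})&\le\delta/2&&\text{for all }s\ge2j.\end{aligned}\tag{26}$$

Let $\mathbb Q$ be the probability measure with density $Np_T(o)$. On events determined by stage $s$, its density is $Np_s(o)$. We show that under $\mathbb Q$ the assignment $u$ is close to a winning play.

First, $p_{2n}(o)\le p_{2n}(\mathcal K_k)+|p_{2n}^\top h_k''|$. If $u$ violates clause $k$, each of the three indices of $\mathcal K_k$ lies in $\mathcal I_j^{-u_j}$ for its own variable $j$. Thus (26) gives

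$$\mathbb Q\{u\text{ violates clause }k\}\le\tfrac52N\delta.\tag{27}$$

Second, let $j\in\mathcal C$. We have

$$\big|2p_{2j}(o)u_j-p_{2j}(j^+)+p_{2j}(j^-)\big|\le|p_{2j}^\top h_j'|+2p_{2j}(j^{-u_j}),$$

and the right side has expectation at most $2\delta$. For any function $f$ of $u_1,\dots,u_{j-1}$ with $|f|\le1$,

$$\big|\mathbb E\big[f\,(p_{2j}(j^+)-p_{2j}(j^-))\big]\big|=\big|\mathbb E\big[f\,(p_{2j-1}(j^+)-p_{2j-1}(j^-))\big]\big|\le\delta.$$

Hence $|\mathbb E_{\mathbb Q}[fu_j]|\le\frac32N\delta$. Choosing $f$ to be the sign of the conditional mean of $u_j$ gives

$$\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[u_j\mid u_1,\dots,u_{j-1}]\big|\le\tfrac32N\delta.\tag{28}$$

Let the player draw each non-chance variable from its conditional law under $\mathbb Q$, acting arbitrarily on histories of $\mathbb Q$-probability zero. Couple this play with $\mathbb Q$ one variable at a time. The first disagreement can occur only at a chance variable. By (28), it occurs at any given one with probability at most $\frac34N\delta$. Together with (27), this gives

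$$\tfrac12\ge{\rm val}\ge1-N\delta\big(\tfrac52n_c+\tfrac34n\big)\ge1-\tfrac52NT\delta.$$

Therefore $\delta\ge1/(5NT)$.

**Step 4: Embedding in the plant (19).** Put $\omega=1+\epsilon/2$ and $\zeta=\lambda\omega$, so that $W=I/\zeta$ and $\tau=\lambda\epsilon\le2\zeta$. From (7) and (8), admissibility means $\zeta>1$. We also get $K_t=0$, $\mu_t=0$ and

$$r_t=\sqrt{\frac\zeta{\zeta-1}}\,\hat x_t,\qquad\nu_t=\sqrt{\frac{\zeta(\zeta-1)}{2\zeta-1}}\Big(y_t+\frac{\hat x_t}{\zeta-1}\Big).\tag{29}$$

Define the polynomially bounded integers

$$M=4T/\gamma,\qquad M'=120TM^2,\qquad Y=5M'.$$

Every pair of state and output trajectories of (19) comes from a unique $\xi$. With $\tilde b_0=0$, let $m_i$ generate

$$x_{i,0}=Y,\qquad x_{i,t}=4M(\tilde b_t)_i,\qquad y_{i,t-1}=3M(\tilde a_t)_i-M(\tilde b_{t-1})_i,\qquad1\le t\le T.$$

Set $\hat\xi_i=\omega m_i$. Choose a rational $\theta$ with $Y^2/16\le\rho/\omega\le Y^2/16+1$. This requires $\theta_0$ only to constant accuracy, so the whole construction takes polynomial time.

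The stage reward in (17) is now

$$g_t(p)=\frac\zeta{\zeta-1}{\rm Var}_p(x_{\cdot,t})-\frac{\zeta(\zeta-1)}{2\zeta-1}{\rm Var}_p\Big(y_{\cdot,t-1}+\frac{x_{\cdot,t-1}}{\zeta-1}\Big).$$

It does not involve $Y$, which is common to all samples. At $\zeta=5$ it equals $20M^2\tilde g_t(p)$. Writing $\Gamma_\tau(\zeta)$ to show the dependence on $\zeta$, we obtain

$$\Gamma_0(5)=20M^2(\bar\Gamma-\min\Delta).\tag{30}$$

For $\zeta\in[4,6]$, the arguments of both variances are bounded by $8M$ once the common constant is removed. Hence

$$|\partial g_t/\partial\zeta|\le\big(\tfrac{64}9+64+3\cdot\tfrac{128}9\big)M^2\le120M^2,$$

so $\Gamma_0$ is $M'$-Lipschitz on $[4,6]$. Also $\Gamma_0(5)\le20M^2\bar\Gamma\le M'$, and disclosing the index at once shows that $\Gamma_0(\zeta)\ge0$. With $\iota=\min\{|\zeta-5|,1\}$, it follows that

$$\Gamma_0(\zeta)\ge\Gamma_0(5)-M'\iota\qquad\text{for all }\zeta>1.\tag{31}$$

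Lemma 3 and Theorem 2(i) give

$$J^\star=\inf_{\zeta>1}\Big\{\frac{\zeta\rho}\omega+\frac{\zeta Y^2}{\zeta-1}+\chi+\Gamma_\tau(\zeta)\Big\}.\tag{32}$$

The large initial state holds $\zeta$ near $5$, because

$$\frac\zeta{16}+\frac\zeta{\zeta-1}=\frac{25}{16}+\frac{(\zeta-5)^2}{16(\zeta-1)}\ge\frac{25}{16}+\frac{\iota^2}{80}.\tag{33}$$

Put $J_0=\frac{25}{16}Y^2+20M^2\bar\Gamma$.

If ${\rm val}=1$, then Step 2, the lower bound in (18) and (30)–(33) give

$$J^\star\ge J_0+\min_\iota\Big\{\frac{Y^2\iota^2}{80}-M'\iota\Big\}\ge J_0-\frac{20M'^2}{Y^2}\ge J_0-1.$$

For an upper bound, take $\zeta=5$ in (32). Then $\tau\le10$, $\chi\le3T$ and $\bar a\le2\sqrt{20}\,M$. By (18) and (30),

$$J^\star\le J_0-20M^2\min\Delta+5+3T+29MT.$$

In particular, $J^\star$ is always polynomially bounded. If ${\rm val}\le1/2$, Step 3 gives $20M^2\min\Delta\ge80MT$, so $J^\star\le J_0-40$.

An approximation of $J^\star$ within $1$ therefore distinguishes the two cases. ∎

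### G. Proof of Corollary 2

Use the instances of Appendix F. If ${\rm val}=1$, then $\mathcal L(\psi,\lambda)\ge J_0-1$ for all $\psi$ and $\lambda$.

If ${\rm val}\le1/2$, the hypothesis gives a polynomial-size digital $\psi$ and some $\lambda\in\Lambda$ with $\mathcal L(\psi,\lambda)\le J_0-38$. By (32) and (33), this forces $Y^2\iota^2/80\le M'$, so $\zeta\in(4,6)$. By Lemma 1, rounding $\zeta$ up to a multiple of $Y^{-2}$ increases $\mathcal L$ by at most $1$. Thus there is a pair $(\psi,\zeta)$ of polynomial bit length with $\zeta\in[4,6]$ and $\mathcal L\le J_0-37$.

It remains to approximate $\mathcal L$ within $1$ for a given pair. On each quantization cell, $\hat x$ is constant. By (29), $r$ is then constant and each $\nu_t$ ranges over an interval.

For $\epsilon=0$, each risk is a maximum over cells of an explicit quantity, which can be approximated with an NP oracle.

For $\epsilon>0$, (20) shows that the contribution of a cell to $e^{\mathcal R_\tau/\tau}$ is an explicit factor times $T$ scalar Gaussian interval probabilities. Its logarithm can be computed to polynomially many bits in polynomial time. Find the largest contribution with an NP oracle, divide all contributions by it, and round them to polynomially many bits. Up to a power of two, their sum is then a #P function. By Stockmeyer's theorem [23], any #P function can be approximated within a factor $1.01$ in polynomial time with a $\Sigma_2^{\rm p}$ oracle. Since $\tau\le12$, this determines $\mathcal L$ within $1$.

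Guessing $(\psi,\zeta)$ and accepting when the estimate is below $J_0-20$ thus recognizes the case ${\rm val}\le1/2$ in ${\rm NP}^{\Sigma_2^{\rm p}}=\Sigma_3^{\rm p}$. Since PSPACE is closed under complement and contains $\Sigma_3^{\rm p}$, the two classes coincide. ∎

## References

[1] Y. Feng, X. Li, S. X. Ding, H. Ye, and C. Shang, "Sinkhorn distributionally robust state estimation via system level synthesis," arXiv:2602.08018, 2026.

[2] S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn, and P. Mohajerin Esfahani, "Wasserstein distributionally robust Kalman filtering," *NeurIPS*, 2018.

[3] V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani, "Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization," *Math. Oper. Res.*, vol. 48, 2023.

[4] T. Kargin, J. Hajar, V. Malik, and B. Hassibi, "Distributionally robust Kalman filtering over finite and infinite horizon," arXiv:2407.18837, 2024.

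[5] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

[6] R. Cescon, A. Martin, and G. Ferrari-Trecate, "On the global optimality of linear policies for Sinkhorn distributionally robust linear quadratic control," arXiv:2509.00956, 2025.

[7] B. Acciaio, S. Hou, and E. Kolleck, "Distributionally robust Kalman filter under adapted Wasserstein ambiguity," arXiv:2612.42931, 2026.

[8] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Data-driven distributionally robust control based on Sinkhorn ambiguity sets," *IEEE CDC*, 2025.

[9] J. Wang, R. Gao, and Y. Xie, "Sinkhorn distributionally robust optimization," *Oper. Res.*, 2025.

[10] R. Gao and A. Kleywegt, "Distributionally robust stochastic optimization with Wasserstein distance," *Math. Oper. Res.*, vol. 48, 2023.

[11] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987.

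[12] P. Whittle, "Risk-sensitive linear/quadratic/Gaussian control," *Adv. Appl. Probab.*, vol. 13, 1981.

[13] B. Hassibi, A. H. Sayed, and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[14] D. Mustafa and K. Glover, *Minimum Entropy $H_\infty$ Control*. Springer, 1990.

[15] M. R. James, J. S. Baras, and R. J. Elliott, "Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[16] O. Kjellqvist and A. Rantzer, "Minimax adaptive estimation for finite sets of linear systems," *American Control Conference*, 2022.

[17] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[18] B. De Meyer, "Repeated games, duality and the central limit theorem," *Math. Oper. Res.*, vol. 21, 1996.

[19] P. Cardaliaguet and C. Rainer, "On a continuous-time game with incomplete information," *Math. Oper. Res.*, vol. 34, 2009.

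[20] C. H. Papadimitriou, "Games against nature," *J. Comput. Syst. Sci.*, vol. 31, 1985.

[21] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.

[22] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, 1997.

[23] L. Stockmeyer, "On approximation algorithms for #P," *SIAM J. Comput.*, vol. 14, 1985.
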